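# Annealing Is Inherently Sequential: sharp trade-offs between population size and depth in Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-modal posterior distributions are often sampled by carrying a population of $N$ points through a sequence of tempered distributions. The points can be processed in parallel, so one may hope that a large population will replace most of the sequential work. We show that it shortens the usual annealing schedule by a factor of order $\sqrt{\log N}$ and no more. Suppose that every tempered distribution is comparable to a balanced mixture of well-conditioned log-concave modes, and that the log-likelihood has standard deviation at most $\Lambda$. Then the optimal number of levels is of order $\Lambda/\sqrt{\log N}$, and the effective sample size rule attains it. The lower bound holds for every algorithm, already with two modes, and even when long Langevin runs are free. We also bound from below, for every prior and likelihood, the number of consecutive Metropolis moves that population annealing needs. In dimension $d$ this bound is typically $d^{3/2}/\sqrt{\log N}$, and it too is attained. Three examples illustrate the results.

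## 1. Three costs of annealing

Let $\pi_0$ be a prior distribution and $L=e^\ell>0$ a likelihood function. Two basic tasks of Bayesian computation are to sample the posterior $\pi\propto L\pi_0$ and to compute the evidence. When $\pi$ has several modes, both are usually approached through the tempered distributions
$$p_\beta=L^\beta\pi_0/Z(\beta),\qquad Z(\beta)=\int L^\beta\,d\pi_0 .$$
One chooses $0=\beta_0<\dots<\beta_m=1$ and carries $N$ points through the levels $\pi_j=p_{\beta_j}$ by reweighting, resampling and local Markov moves. This pattern is shared by population annealing [2], sequential Monte Carlo samplers [3], Transitional MCMC [4], and the Asymptotically Independent Markov Sampling (AIMS) of Beck and Zuev [1]. Its cost has three components, which we review in turn.

*Population size*: Of the three, only this one can be paid for with parallel hardware [5]. AIMS relies on it heavily. Each new point is a single Metropolis move away from a point of the preceding level, and the quality of the sample is meant to come from large $N$.

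The value of a large $N$ is understood in two simpler settings. For one step of importance sampling, $\log N$ must be about the Kullback–Leibler divergence [6]. For a Markov chain with $N$ random walk proposals per step on a log-concave target, the gain is at most polylogarithmic in $N$ [7].

*Levels*: Beck and Zuev choose $\beta_j$ so that the effective sample size (ESS) is a fixed fraction of $N$. If $\ell$ has standard deviation $\Lambda$ along the path, this gives about $\Lambda$ levels, which is typically $\sqrt d$ in dimension $d$. Schedules of similar length are used in approximate counting [8].

For a single well-conditioned log-concave mode these levels are unnecessary, since polylogarithmically many parallel rounds suffice [9]. For several modes, annealing succeeds if the chain mixes within each mode and no mode becomes too light [10–13]. Without the second condition, tempering can take exponential time [14], and so can every other algorithm [15]. Existing lower bounds on the number of rounds concern exponentially small errors [16] or inexact diffusion scores [17]. We know of none for the multi-modal posteriors on which annealing succeeds.

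*Moves*: The analyses in [10–13, 18] give sufficient amounts of local movement. They leave open whether a large population could manage with much less.

In this paper we determine how population size trades against the other two costs. For $N$ ranging from polynomial to exponential size, the results are as follows.

1. On a natural class of locally mixing multi-modal posteriors, the optimal number of levels **over all algorithms** is of order $\Lambda/\sqrt{\log N}$ (Theorems 1 and 2).
2. On **every** model, population annealing with Metropolis moves needs at least a constant times $\Delta^{3/2}/\sqrt{\log N}$ consecutive moves to follow the path. Here $\Delta$ is the rise of the mean log-likelihood, typically of order $d$. The bound is sharp (Theorem 3 and Corollary 3), and a version of it holds for adaptive schedules (Theorem 4).

**Remark 1.** We write $\mu(f)=\int f\,d\mu$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise, and $\asymp$ means equality up to such constants.

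Section 2 describes the procedure, its competitors and the class of posteriors. Section 3 contains the theorems and their proofs. Examples are given in Section 4 and concluding remarks in Section 5.

## 2. Annealing with a large population

### 2.1 The procedure

---
**Population annealing**

`Input:`

- ▷ $N$, the population size;
- ▷ $0=\beta_0<\dots<\beta_m=1$, the schedule;
- ▷ $\mathcal K_1,\dots,\mathcal K_m$, Markov kernels such that $\mathcal K_j$ preserves $\pi_j$.

`Algorithm:`

Draw $\theta_0^{(1)},\dots,\theta_0^{(N)}$ independently from $\pi_0$ and set $\hat Z_0=1$.

**for** $j=1,\dots,m$ **do**

1. Compute $w^{(i)}=L(\theta_{j-1}^{(i)})^{\beta_j-\beta_{j-1}}$ and $\bar w^{(i)}=w^{(i)}/\sum_k w^{(k)}$.
2. Set $\hat Z_j=\hat Z_{j-1}\,N^{-1}\sum_i w^{(i)}$.
3. Draw $\theta_j^{(1)},\dots,\theta_j^{(N)}$ independently from $\hat\pi_j=\sum_i\bar w^{(i)}\mathcal K_j(\cdot\,|\,\theta_{j-1}^{(i)})$.

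**end for**

`Output:`

- ▶ the points $\theta_m^{(i)}$ and the evidence estimates $\hat Z_j$.

---

Let $\Gamma_j(f)=\hat Z_jN^{-1}\sum_i f(\theta_j^{(i)})$, and let $\mathcal F_j$ be the history up to level $j$. Steps 2 and 3 and induction give
$$\mathbb E[\Gamma_j(f)\,|\,\mathcal F_{j-1}]=\Gamma_{j-1}\big(L^{\beta_j-\beta_{j-1}}\mathcal K_jf\big),\qquad \mathbb E\,\Gamma_j(f)=Z(\beta_j)\,\pi_j(f).\tag{1}$$

Put $G_j=d\pi_j/d\pi_{j-1}$. The exact ESS at level $j$ is $N/\pi_{j-1}(G_j^2)$. We say that a schedule has *threshold* $\gamma$ if $\pi_{j-1}(G_j^2)\le1/\gamma$ for all $j$.

A *move* at level $j$ is a kernel that is reversible for $\pi_j$ and positive semidefinite on $L^2(\pi_j)$. Any reversible kernel becomes a move when it is made to hold with probability $1/2$. The random walk Metropolis–Hastings (RWMH) kernel $K$ with a Gaussian increment density $q$ is already a move. Indeed, for a target density $p$ and $f_t=f1_{\{p>t\}}$,
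$$p(fKf)\ge\iint f(\theta)f(\xi)\min\{p(\theta),p(\xi)\}\,q(\xi-\theta)\,d\theta\,d\xi=\int_0^\infty\langle f_t,q*f_t\rangle\,dt\ge0 .$$

**Remark 2.** If $\mathcal K_j$ is one RWMH move, then $\hat\pi_j$ is the global proposal of AIMS. AIMS passes the draws from $\hat\pi_j$ through a further accept/reject step.

### 2.2 General schemes

We compare annealing with a much larger family of algorithms. A *scheme of width $N$* is any randomized algorithm that works in rounds and finally outputs a point. In each round it submits up to $N$ requests $(\theta,\beta,t)$, with $\theta\in\mathbb R^d$, $\beta\in[0,1]$ and $t\in[0,N]$. For each request it receives an independent path of the Langevin diffusion
$$d\theta(u)=\nabla\log p_\beta(\theta(u))\,du+\sqrt2\,dW(u),\qquad\theta(0)=\theta,\quad 0\le u\le t,$$
together with the values and all derivatives of $\ell$ along the path. Computation between rounds is unrestricted.

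A request with $t=0$ is an ordinary evaluation. All candidates of one AIMS level can be generated before any of them is evaluated, so an AIMS level is one round.

### 2.3 Locally mixing posteriors

Let $\pi_0=\mathcal N(0,I_d)$ and $\Lambda\ge2$. The class $\mathcal C(d,\Lambda)$ consists of the smooth log-likelihoods with the following properties.

- **(A1)** $|\nabla\ell|\le\Lambda$ and $\nabla^2\ell\succeq-I$.
- **(A2)** $\operatorname{var}_{p_\beta}[\ell]\le\Lambda^2$ for $0\le\beta\le2$.
- **(A3)** For every $\beta\in[0,1]$ there is a mixture $\nu=\sum_kw_k\nu_k$ such that $\nu/30\le p_\beta\le30\nu$, all $w_k\ge1/\Lambda$, and $\frac12I\preceq-\nabla^2\log\nu_k\preceq2I$.

The mixture is unknown to the algorithm, and nothing is assumed about transitions between modes.

Since $(\log Z)''=\operatorname{var}_{p_\beta}[\ell]$, a step $\delta=\beta_j-\beta_{j-1}$ satisfies
$$\pi_{j-1}(G_j^2)=Z(\beta_j+\delta)Z(\beta_j-\delta)/Z(\beta_j)^2\le e^{\Lambda^2\delta^2}.$$
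Hence the uniform schedule with
$$m=\big\lceil\Lambda/\sqrt{\log(1/\gamma)}\,\big\rceil\tag{2}$$
levels has threshold $\gamma$. The ESS rule, applied with the exact ESS, uses at most this many levels.

## 3. Sequential complexity of annealing

### 3.1 How many levels suffice

The upper bound is close in spirit to [10, 12]. It rests on the fact that local moves flatten a very uneven density even when they cannot cross between modes. Our proof of this uses the spectral profile method [21] and the analysis of RWMH in [22].

We need two published facts.

- If $-\nabla^2\log\nu\succeq I/2$, then $\operatorname{Ent}_\nu(f^2)\le4\nu(|\nabla f|^2)$ and $\nu(S_\varepsilon)\ge\Phi(\Phi^{-1}(\nu(S))+\varepsilon/\sqrt2)$. Here $S_\varepsilon$ is the $\varepsilon$-neighborhood of $S$ and $\Phi$ is the normal distribution function [19].
- If $K$ is reversible for $p$ and every subset $S'$ of $S$ has stationary outflow at least $\kappa p(S')$, then $p(f(I-K)f)\ge\kappa^2p(f^2)/2$ for all $f\ge0$ supported in $S$ (Cheeger's inequality [20]).

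**Lemma 1.** *Let $\ell\in\mathcal C(d,\Lambda)$, $\beta\in[0,1]$, $p=p_\beta$ and $R\ge(120\Lambda)^8$. Let $\mathcal K$ be either*

*(a) the Langevin diffusion run for time $30000$, or*

*(b) $Cd$ RWMH moves with increments $\mathcal N(0,I/d)$, in which case we assume $R\le e^d$.*

*If $h\ge0$, $p(h)\le1$ and $p(h^2)\le R$, then $p((\mathcal Kh)^2)\le R^{1/4}$.*

*Proof.* Let $\mathcal E(f)=p(|\nabla f|^2)$ in case (a). In case (b) let $\mathcal E(f)=p(f(I-K)f)$, where $K$ is one move. We first show that
$$\mathcal E(f)\ge\lambda\,p(f^2)\quad\text{if $f\ge0$ is supported in a set $S$ with } p(S)\le4R^{-1/4},\tag{3}$$
where $\lambda=(\log R)/28800$ in case (a) and $\lambda=c(\log R)/d$ in case (b). By (A3), such a set has $\nu_k(S)\le120\Lambda R^{-1/4}\le R^{-1/8}$ for every $k$.

In case (a), Jensen's inequality gives $\operatorname{Ent}_{\nu_k}(f^2)\ge\nu_k(f^2)\log(1/\nu_k(S))$. Hence $\nu_k(|\nabla f|^2)\ge\nu_k(f^2)(\log R)/32$. Averaging over $k$ and comparing $\nu$ with $p$ proves (3).

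In case (b), (A1) gives $-\nabla^2\log p\preceq2I$. With probability at least $1/4$, the increment $z$ satisfies both $\langle z,\nabla\log p(\theta)\rangle\ge0$ and $|z|^2\le2$. So the acceptance probability is everywhere at least $\alpha=e^{-2}/4$.

Suppose $|\theta-\theta'|\le\varepsilon:=\alpha/\sqrt d$. The two proposals are then within $\alpha/2$ in total variation, and one of the two acceptance functions dominates the other. So $K(\cdot|\theta)$ and $K(\cdot|\theta')$ have common mass at least $\alpha/2$.

Call a point *mobile* if one move takes it between $S$ and $S^c$ with probability at least $\alpha/4$. Let $S^\circ$ be the set of immobile points of $S$. By the common mass bound, every point of $S^\circ_\varepsilon\setminus S^\circ$ is mobile. The isoperimetric inequality and $(\log\Phi)'(-u)\ge u$ give
$$\nu_k(S^\circ_\varepsilon\setminus S^\circ)\ge c\,\varepsilon\sqrt{\log R}\;\nu_k(S^\circ),$$
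and by (A3) the same holds for $p$. The points of $S\setminus S^\circ$ are mobile too. Thus the mobile points have mass at least $c\sqrt{(\log R)/d}\;p(S)$, and the outflow from $S$ is at least $\alpha/8$ times this mass. The argument applies to every subset of $S$, so Cheeger's inequality proves (3).

Now suppose $u=p(h^2)\ge R^{1/4}$, and put $f=(h-u/4)_+$. The set $\{f>0\}$ has mass at most $4/u$, and $p(f^2)\ge u/2$. Therefore $\mathcal E(h)\ge\mathcal E(f)\ge\lambda u/2$.

Along the diffusion, $u$ decreases at rate $2\mathcal E(h)$. Under one move it decreases by at least $\mathcal E(h)$, since $K^2\preceq K$. So $u$ decays exponentially until it reaches $R^{1/4}$, which happens within the stated time, and it never increases. ∎

**Theorem 1.** *Let $\ell\in\mathcal C(d,\Lambda)$ and $N\ge(120\Lambda)^{12}$. Run population annealing with a schedule of threshold $\gamma$ and with the kernels of Lemma 1, assuming $N\le e^d$ in case (b). Then for every level $j$ and every $0\le f\le1$,*
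$$\mathbb E\left|\frac{\Gamma_j(f)}{Z(\beta_j)}-\pi_j(f)\right|\le4m\,\gamma^{-1/2}N^{-1/6}.\tag{4}$$

*Proof.* We treat $j=m$; earlier levels are handled by stopping the schedule there. Put $R=N^{2/3}$ and define
$$h_m=f,\qquad h_{j-1}=G_j1_{\{G_j\le R^{3/4}\}}\,\mathcal K_jh_j .$$
Then $\pi_j(h_j)\le1$ for all $j$. Also $\pi_j(h_j^2)\le R$ by backward induction, because Lemma 1 gives
$$\pi_{j-1}(h_{j-1}^2)\le R^{3/4}\pi_j((\mathcal K_jh_j)^2)\le R .$$
Since $\pi_j(G_j)\le1/\gamma$, the Cauchy–Schwarz and Markov inequalities bound the mass lost by truncation:
$$\epsilon_j:=\pi_j\big(1_{\{G_j>R^{3/4}\}}\mathcal K_jh_j\big)\le\gamma^{-1/2}R^{-1/4}.$$

Write $\tilde\Gamma_j=\Gamma_j/Z(\beta_j)$ and $\hat z_j=\tilde\Gamma_j(1)$. By (1),
$$\tilde\Gamma_m(f)=\pi_0(h_0)+\sum_{j=0}^mD_j+\sum_{j=1}^mS_j ,$$
where $D_j=\tilde\Gamma_j(h_j)-\mathbb E[\tilde\Gamma_j(h_j)|\mathcal F_{j-1}]$ with $\mathcal F_{-1}$ trivial, $S_j\ge0$, and $\mathbb ES_j=\epsilon_j$. Taking expectations gives $\pi(f)=\pi_0(h_0)+\sum_j\epsilon_j$.

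Given $\mathcal F_{j-1}$, the number $\hat z_j$ is known and the points are independent draws from $\hat\pi_j$, where $\hat\pi_0=\pi_0$. Hence
$$\mathbb E|D_j|\le N^{-1/2}\,\mathbb E\big[\hat z_j\hat\pi_j(h_j^2)^{1/2}\big]\le N^{-1/2}(\mathbb E\hat z_j)^{1/2}\big(\mathbb E[\hat z_j\hat\pi_j(h_j^2)]\big)^{1/2}\le\sqrt{R/N}.$$
The total error is at most $2m\gamma^{-1/2}R^{-1/4}+(m+1)\sqrt{R/N}$, which gives (4). ∎

Take $\gamma=N^{-1/6}$ and the schedule (2). Then
$$m=\big\lceil\Lambda\sqrt{6/\log N}\,\big\rceil,\qquad\text{and the error (4) is at most }4\Lambda N^{-1/12}\le1/30.\tag{5}$$
The population average of $f$ differs from $\tilde\Gamma_m(f)$ by at most $|\hat z_m-1|$. So the law of $\theta_m^{(1)}$ is within $1/15$ of $\pi$ in total variation.

### 3.2 How many levels are necessary

We now show that no scheme can use fewer rounds. The hard posterior has two modes, and one coordinate $y$ acts as a thermometer, because its typical value is proportional to $\beta$. The second mode is displaced from the first in a direction that keeps turning as $y$ grows. Away from that direction it is completely covered by the first mode, so it can be found only by following it.

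Chains of hidden directions and the smooth projection $P$ below come from lower bounds in optimization [23, 24]. The idea of covering one mode by another is from [15].

**Theorem 2.** *Let $2\le\Lambda\le\min\{d,N\}$ and $\log N\le c\min\{d,\Lambda^2\}$. For every scheme of width $N$ with*
$$m\le c\,\Lambda/\sqrt{\log N}$$
*rounds, there is $\ell\in\mathcal C(d,\Lambda)$ for which the law of the output is at total variation distance at least $2/5$ from the posterior. One can take two components of weight $1/2$ in (A3), and $\|\nabla^2\ell\|\le C_1\log N$ with an absolute constant $C_1$.*

*Proof.* Choose a large constant $A$ and then a large constant $A_1$. The constants in the estimates below do not depend on them. Put
$$r=A_1\sqrt{\log N},\qquad a=\Lambda/20,\qquad a'=\sqrt{a^2-r^2},\qquad n=\Big\lfloor\frac a{4Ar}\Big\rfloor,\qquad J=1002 .$$
If the constant $c$ in the statement is small enough, then $r\le\sqrt d/A$, $r\le a/(8A)$ and $Jm<n$. Also $n\le d/20$.

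*Step 1: The likelihood.* Write $\theta=(y,x)\in\mathbb R\times\mathbb R^{d-1}$, and let $v_1,\dots,v_n$ be orthonormal vectors in $\mathbb R^{d-1}$. Put $z_k=a/4+kAr$, so that $z_n\le a/2$.

Define smooth functions $\chi_k\ge0$ with $\sum_k\chi_k^2=1$ as follows. To the left of $z_1$ we set $\chi_1=1$, and to the right of $z_n$ we set $\chi_n=1$. On $[z_k,z_{k+1}]$ the pair $(\chi_k,\chi_{k+1})$ turns through a quarter circle from $(1,0)$ to $(0,1)$, following a fixed smooth profile that is flat at both ends. Then $|\chi_k'|\le C/(Ar)$ and $|\chi_k''|\le C/(Ar)^2$.

Fix a smooth odd function $\psi:\mathbb R\to[-2,2]$ with $0\le\psi'\le1$ that is the identity on $[-1,1]$ and constant on $[3,\infty)$. Put
$$s(u)=Ar\,\psi\Big(\frac u{Ar}\Big),\qquad P(x)=\omega(|x|)\,x,\qquad\omega(\rho)=\frac{2\sqrt d}\rho\,\psi\Big(\frac\rho{2\sqrt d}\Big).$$
Then $0<\omega\le1$, $|\omega'|\le C/\sqrt d$ and $|P|\le4\sqrt d$. The map $P$ is 1-Lipschitz, and $\|\nabla^2\langle P,v_k\rangle\|\le C/\sqrt d$.

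Finally, fix a smooth convex function $\phi$ with $\phi(u)=u_+$ for $|u|\ge1$, and define
$$\ell_1=ay,\qquad \ell_2=a'y+r\sum_{k=1}^n\chi_k(y)\,s(\langle P(x),v_k\rangle),\qquad\ell=\ell_1+\phi(\ell_2-\ell_1).\tag{6}$$
Note that $\max\{\ell_1,\ell_2\}\le\ell\le\max\{\ell_1,\ell_2\}+1$.

*Step 2: It belongs to the class.* At most two terms of the sum in (6) are active at any point, and $r^2/(2a)\le a-a'\le r$. Differentiation gives
$$|\nabla(\ell_2-\ell_1)|\le Cr,\qquad\|\nabla^2\ell_2\|\le C/A+Cr/\sqrt d\le1/2.\tag{7}$$
Hence $|\nabla\ell|\le\Lambda$ and $-\frac12I\preceq\nabla^2\ell\preceq Cr^2I$. This proves (A1) and the Hessian bound.

Let $Z_i(\beta)=\pi_0(e^{\beta\ell_i})$, so that $Z_1(\beta)=e^{\beta^2a^2/2}$. We claim that for every $y$ and every $\beta\in[0,3]$, with $x$ standard normal,
$$\tfrac12e^{\beta^2r^2/2}\le\mathbb E_x\,e^{\beta(\ell_2-a'y)}\le4e^{\beta^2r^2/2}.\tag{8}$$
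For the upper bound, use $s(\langle P(x),v_k\rangle)\le|\langle x,v_k\rangle|$ and $\sum\chi_k^2=1$. For the lower bound, restrict to the set where $P$ and $s$ act as the identity in the active terms. This set has probability at least $1/2$ under $\mathcal N(\beta r\sum\chi_k(y)v_k,I)$.

It follows that $Z_1/2\le Z_2\le4Z_1$ and $Z_1\le Z\le5e^\beta Z_1$ on $[0,3]$. Let $\nu_i=e^{\beta\ell_i}\pi_0/Z_i$ and $\nu=(\nu_1+\nu_2)/2$. For $\beta\le1$ we obtain $\nu/(10e)\le p_\beta\le8e\,\nu$. Together with (7), this proves (A3).

For negative $\beta$ we have $Z\le Z_1$. So for $\beta\in[0,2]$,
$$p_\beta\big(e^{\pm(\ell-\beta a^2)/a}\big)=e^{\mp\beta a}\,Z(\beta\pm1/a)/Z(\beta)\le5e^{7/2}.$$
Since $u^2\le e^u+e^{-u}$, the variance of $\ell$ is at most $10e^{7/2}a^2\le\Lambda^2$. This proves (A2).

*Step 3: About half of the posterior lies in the last direction.* Let $H=\{\langle P(x),v_n\rangle\ge r/2\}$, and take $\beta=1$. Restricting to $y\ge a/2$, $|x|\le2\sqrt d$ and $r/2\le\langle x,v_n\rangle\le Ar$, and completing the square, gives
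$$\pi_0(e^\ell1_H)\ge\pi_0(e^{\ell_2}1_H)\ge0.99\,Z_1 .$$
Outside $H$ we have $s(\langle P(x),v_n\rangle)\le r/4+|\langle x,v_n\rangle|/2$. Using this for $y\ge a/2$ and (8) for $y<a/2$, we get
$$\pi_0(e^{\ell_2}1_{H^c})\le\big(2e^{-r^2/8}+4\Phi(a/2-a')\big)Z_1 .$$
Since $e^\ell\le e^{\ell_1}+e^2e^{\ell_2}$, it follows that $\pi_0(e^\ell1_{H^c})\le1.01\,Z_1$. Thus $\pi(H)\ge0.49$.

*Step 4: Later directions are invisible.* Let $\ell^{[k]}$ be defined by (6) with the sum restricted to indices at most $k$. It depends only on $v_1,\dots,v_k$, and the bounds (7) still hold for the restricted sum. We claim that
$$|\langle P(x),v_j\rangle|\le r/20\ \text{ for all } j\ge k\quad\Longrightarrow\quad\ell=\ell^{[k]}\text{ in a neighborhood of }(y,x).\tag{9}$$
If $y<z_k$, the deleted terms vanish near $y$. If $y\ge z_k$, only indices $j\ge k$ are active. Both versions of $\ell_2-\ell_1$ are then at most $r^2/10-r^2/8<-1$, so both log-likelihoods equal $\ell_1$ nearby.

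*Step 5: One run reveals at most $J$ new directions.* Consider a request $(\theta(0),\beta,t)$ made in round $i$. Let $\zeta=(\zeta_y,\zeta_x)$ solve $d\zeta=-\zeta\,du+\sqrt2\,dW$ with $\zeta(0)=0$, where $W$ drives the requested path. Call the request *regular* if, for all $u\le N$ and all $j>J(i-1)$,
$$|\zeta_y(u)|\le r,\quad|\zeta_x(u)|\le2\sqrt d,\quad|\langle\zeta_x(u),v_j\rangle|\le\frac r{100},\quad|\langle x(0),v_j\rangle|\le\frac{r\,|x(0)|}{500\sqrt d}.\tag{10}$$

At most 1000 indices $k$ satisfy $|z_k-\beta a|<500Ar$. So we can choose $k=k(i,\beta)$ with
$$k>1,\qquad J(i-1)<k\le Ji,\qquad|z_k-\beta a|\ge500Ar .$$
Let $(y(u),x(u))$ be the Langevin path for $\ell^{[k]}$ driven by $W$. We show that if the request is regular, the hypothesis of (9) holds along this path.

First consider $y$. By (7), $|\partial_y\ell^{[k]}-a|\le Cr$. Hence
$$\big|y(u)-\beta a-(y(0)-\beta a)e^{-u}\big|\le Cr+r\le Ar .$$
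If $\chi_k(y(u))\ne0$, then $(y(0)-\beta a)e^{-u}$ is within $2Ar$ of $z_k-\beta a$. This can hold for a total time of at most $\log(502/498)<1/100$.

Next consider $x$. We have $\nabla\langle P(x),v_j\rangle=\omega v_j+\omega'\langle x,v_j\rangle x/|x|$. Therefore
$$\beta\nabla_x\ell^{[k]}=-\epsilon x+\sum_{j\le k}g_jv_j,\qquad|\epsilon|\le Cr/\sqrt d\le\tfrac12,\qquad0\le g_j\le r\chi_j(y).$$
It follows that
$$\frac d{du}(x-\zeta_x)=-(1+\epsilon)(x-\zeta_x)-\epsilon\zeta_x+\sum_{j\le k}g_jv_j .$$
Variation of constants gives $x(u)=\rho(u)x(0)+e(u)$ with a scalar $\rho(u)>0$. Setting $g_j=0$ for $j>k$, we have
$$|e|\le2\sup|\zeta_x|+4r\le5\sqrt d,\qquad|\langle e,v_j\rangle|\le2\sup|\langle\zeta_x,v_j\rangle|+\int g_j\,du\le\frac{3r}{100}\quad(j\ge k).$$
Moreover, $\omega(|x|)\,\rho\,|x(0)|\le|P(x)|+|e|\le9\sqrt d$. So for all $j\ge k$,
$$|\langle P(x(u)),v_j\rangle|\le\frac{9r}{500}+\frac{3r}{100}<\frac r{20}.$$
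By (9) and pathwise uniqueness, a regular request has the same answer under $\ell$ as under $\ell^{[k]}$.

*Step 6: Conclusion.* Choose the orthonormal family $v_1,\dots,v_n$ uniformly at random. Consider a simulated run of the scheme in which every request of round $i$ is answered with $\ell^{[k(i,\beta)]}$.

In this run, the requests of round $i$ depend on the family only through $v_1,\dots,v_{J(i-1)}$. Given these vectors, each later $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Apply concentration on the sphere to the last condition in (10), and Gaussian tail bounds on $CN$ short time intervals to the others. Since $m\le n\le N$ and $r^2\le d$, all requests are regular except with probability $CN^4e^{-cr^2}\le0.01$.

On that event, Step 5 and induction over rounds show that the true run coincides with the simulated run. The simulated output depends on the family only through $v_1,\dots,v_{Jm}$, and $Jm<n$. As $|P|\le4\sqrt d$, it lies in $H$ with probability at most $Ce^{-cr^2}\le0.01$.

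Hence for some family the true output lies in $H$ with probability at most $0.02$, whereas $\pi(H)\ge0.49$. ∎

Population annealing with Langevin kernels is a scheme with $m+1$ rounds. Combining (5) with Theorem 2 gives our first main result.

**Corollary 1.** *Let $2\le\Lambda\le d$ and $(120\Lambda)^{12}\le N\le\exp(c\min\{d,\Lambda^2\})$. The least number of rounds in which a scheme of width $N$ samples every posterior of $\mathcal C(d,\Lambda)$ to within total variation $1/10$ is*
$$m^*\asymp\frac\Lambda{\sqrt{\log N}} .$$

**Remark 3.** The optimum is reached with the ESS threshold $\gamma=N^{-1/6}$. By (2), the threshold $\gamma=1/2$ recommended in [1] loses at most a factor of order $\sqrt{\log N}$.

For polynomial $N$, exact Langevin runs can be dispensed with, at a polylogarithmic cost.

**Corollary 2.** *Under the assumptions of Theorem 2, let $N=d^q$, where $q$ is fixed and larger than an absolute constant. Allow only evaluations of $\ell$ and $\nabla\ell$, and restrict $\mathcal C(d,\Lambda)$ by $\|\nabla^2\ell\|\le C_1\log N$. Then the least number of rounds lies between $c\Lambda/\sqrt{\log d}$ and $C\Lambda\log^{3/2}d$, with constants depending on $q$.*

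*Proof.* The lower bound is Theorem 2. For the upper bound, use (5) with a population of size $(120d)^{12}$, and simulate the diffusions by Picard iteration as in [9, 25].

The drift $g=\nabla\log p_\beta$ is $M$-Lipschitz with $M=1+C_1\log N$. On the time interval $[0,1/(2M)]$, put $X^0\equiv\theta$ and
$$X^{i+1}_t=\theta+\int_0^tg(X^i_{[u]})\,du+\sqrt2\,W(t),$$
where $[u]$ rounds down to a grid of mesh $h$. One iteration takes one round of at most $1/h$ evaluations per point.

The largest $L^2$ distance between successive iterates at least halves at each iteration. By Girsanov's theorem, the Kullback–Leibler divergence of $X^{i+1}$ from the diffusion is therefore at most
$$\frac14\,\mathbb E\int|g(X^i_{[u]})-g(X^{i+1}_u)|^2du\le CM(4^{-i}+h)\big(d+|g(\theta)|^2\big).$$
By (A1), all points of the exact algorithm have norm at most $d^C$ with probability $0.99$. There are at most $d^C$ intervals to simulate. So with $i=O(\log d)$ and $h=d^{-C}$, the simulated algorithm is within $1/30$ of the exact one. It uses $O(mM\log d)$ rounds. ∎

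### 3.3 How many Metropolis moves are necessary

We now count individual moves. In this subsection the parameter space, the prior and the likelihood are arbitrary, with $Z(1)<\infty$. Each $\mathcal K_j$ is a product of moves, which need not be equal, and $T$ is the total number of moves in $\mathcal K_1,\dots,\mathcal K_m$. The model enters only through
$$\Delta=p_{3/4}(\ell)-p_{1/2}(\ell)=\int_{1/2}^{3/4}\operatorname{var}_{p_\beta}[\ell]\,d\beta .$$

For $b\ge1$, call a move $K$ *$b$-local* if
$$\int e^{(\ell(\theta)-\ell(\xi))_+/b}\,K(d\xi|\theta)\le2\quad\text{for all }\theta.\tag{11}$$

**Remark 4.** Suppose the proposal is reversible for the prior, as a symmetric proposal is for a uniform prior. Then the Metropolis rule accepts a drop of $u$ in $\ell$ with probability $e^{-\beta u}$. So (11) holds with $b=4$ at every $\beta\ge1/4$, whatever the shape or scale of the proposal.

The next lemma is an instance of Davies' method of exponential conjugation [26, 27]. What matters is that the bound is quadratic in $\lambda$.

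**Lemma 2.** *If $K$ is a $b$-local move for $p$ and $0\le\lambda\le1/(2b)$, then*
$$\|L^{-\lambda/2}KL^{\lambda/2}\|^2_{L^2(p)\to L^2(p)}\le1+Cb^2\lambda^2 .$$

*Proof.* Put $u=|\ell(\xi)-\ell(\theta)|$. Suppose $a(0)=0$ and $0\le a(u)\le\kappa e^{u/(2b)}$. We claim that the operator with kernel $a(u)K(d\xi|\theta)$ has norm at most $2\sqrt2\,\kappa$. It is the sum of its part $Q$ on $\{\ell(\xi)<\ell(\theta)\}$ and the adjoint of $Q$. By Cauchy–Schwarz and (11), $(Qf)^2\le2\kappa^2K(f^2)$, which proves the claim.

Let $D=L^{-\lambda/2}KL^{\lambda/2}-K$. Its kernel is dominated by $(e^{\lambda u/2}-1)K$, and its symmetric part has kernel $(\cosh(\lambda u/2)-1)K$. The claim gives
$$\|Df\|\le Cb\lambda\|f\|,\qquad\langle f,Df\rangle\le Cb^2\lambda^2\|f\|^2 .$$
Now
$$\begin{aligned}\|(K+D)f\|^2&=\|Kf\|^2+2\langle f,Df\rangle-2\langle f-Kf,Df\rangle+\|Df\|^2\\&\le\|Kf\|^2+\|f-Kf\|^2+2\langle f,Df\rangle+2\|Df\|^2 .\end{aligned}$$
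The first two terms add up to at most $\|f\|^2$, because the spectrum of $K$ lies in $[0,1]$. ∎

We say that the population *follows the path* if $\hat Z_j\ge Z(\beta_j)/N$ for all $j$. This requirement tolerates an error by a factor $N$ at each level.

**Theorem 3.** *Suppose that all moves at levels with $\beta_j\ge1/4$ are $b$-local, and that $2\le N\le e^{c\Delta/b^2}$. If the population follows the path with probability at least $1/N$, then, whatever the schedule and the number of levels,*
$$T\ge\frac{c\,\Delta^{3/2}}{b^2\sqrt{\log N}} .$$

*Proof.* The idea is that reweighting $N$ fixed points produces an almost affine estimate of $\log Z$, so the moves must supply its curvature.

For $\beta\ge\beta_j$ put $\hat Z_j(\beta)=\Gamma_j(L^{\beta-\beta_j})$, and define the affine function
$$F_j(\beta)=\log\hat Z_j+(\beta-\beta_j)\max_i\ell(\theta_j^{(i)}).$$
Then
$$F_j(\beta)-\log N\le\log\hat Z_j(\beta)\le F_j(\beta).\tag{12}$$
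Note that $\hat Z_j(\beta_{j+1})=\hat Z_{j+1}$. If the population follows the path, then $F_j\ge\log Z-\log N$ at $\beta_j$ and at $\beta_{j+1}$. Convexity of $\log Z$ and (12) then give
$$\hat Z_j(\beta)\ge Z(\beta)/N^2\qquad(\beta_j\le\beta\le\beta_{j+1}).\tag{13}$$

Fix $0<\delta\le1/(8b)$ and $\beta\in[\frac12-\delta,\frac34+\delta]$, and put $\beta_\pm=\beta\pm\delta$. Let $s$ and $t$ be the last levels with $\beta_s\le\beta_-$ and $\beta_t\le\beta_+$. Let $n(\beta)$ be the number of moves at levels $s+1,\dots,t$. Define
$$g_t=1,\qquad g_{j-1}=L^{-\lambda_j}\mathcal K_j(L^{\lambda_j}g_j),\qquad\lambda_j=\beta_+-\beta_j .$$
By (1), $\mathbb E[\hat Z_t(\beta_+)|\mathcal F_s]=\Gamma_s(L^{\lambda_s}g_s)$.

For a move $K$ at level $j$, the norm of $L^{-\lambda_j}KL^{\lambda_j}$ on $L^2(p_{\beta_+})$ equals the norm of $L^{-\lambda_j/2}KL^{\lambda_j/2}$ on $L^2(\pi_j)$. Since $0\le\lambda_j\le2\delta$ for $s<j\le t$, Lemma 2 gives
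$$p_{\beta_+}(g_s^2)\le e^\kappa,\qquad\kappa=Cb^2\delta^2n(\beta).$$

By (1) and Markov's inequality, each of the following fails with probability at most $1/(4N)$:
$$\hat Z_t(\beta_+)\le4N\,\Gamma_s(L^{\lambda_s}g_s),\qquad\Gamma_s(L^{\lambda_s}g_s^2)\le4Ne^\kappa Z(\beta_+),\qquad\hat Z_s(\beta)\le4NZ(\beta).$$
So there is an outcome in which all three hold together with (13). For this outcome, Cauchy–Schwarz gives
$$N^{-4}Z(\beta_+)^2\le\hat Z_t(\beta_+)^2\le64N^3e^\kappa Z(\beta_+)\,\hat Z_s(\beta_+).$$
On the other hand, (12) and (13) give
$$\hat Z_s(\beta_+)\le N^2\hat Z_s(\beta)^2/\hat Z_s(\beta_-)\le16N^6Z(\beta)^2/Z(\beta_-).$$
Combining the two leaves a deterministic inequality:
$$\log\frac{Z(\beta+\delta)Z(\beta-\delta)}{Z(\beta)^2}\le23\log N+Cb^2\delta^2n(\beta).\tag{14}$$

The left side of (14) equals $\int(\delta-|u-\beta|)_+\operatorname{var}_{p_u}[\ell]\,du$. Integrate (14) over $\beta\in[\frac12-\delta,\frac34+\delta]$. Since $\int n(\beta)\,d\beta\le2\delta T$, we obtain
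$$\delta^2\Delta\le12\log N+Cb^2\delta^3T .$$
The choice $\delta^2=24(\log N)/\Delta$ is admissible by the assumption on $N$, and it proves the theorem. ∎

**Corollary 3.** *Fix $\kappa\ge1$. Let $d$ be large, let $\ell\in\mathcal C(d,\kappa\sqrt d)$ have $\Delta\ge d/\kappa$, and let $d^{13}\le N\le e^{cd}$. Consider population annealing with any schedule and any RWMH moves with increments $\mathcal N(0,\sigma^2I)$, $\sigma\le\kappa/\sqrt d$. The least $T$ for which all $\hat Z_j$ are within a factor $2$ of $Z(\beta_j)$, with probability at least $1/2$, is*
$$T^*\asymp\frac{d^{3/2}}{\sqrt{\log N}} .$$
*Here the constants depend only on $\kappa$.*

*Proof.* By (A1),
$$\ell(\theta)-\ell(\theta+\sigma z)\le\sigma|\langle\nabla\ell(\theta),z\rangle|+\sigma^2|z|^2/2 .$$
So the moves are $b$-local with $b$ depending only on $\kappa$, and Theorem 3 gives the lower bound.

For the upper bound, use (5) with $Cd$ moves per level. By Markov's inequality and a union bound over levels, the failure probability is at most $8\Lambda^2N^{-1/12}\le1/2$. ∎

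Theorem 3 concerns a design fixed in advance, possibly by a pilot run. In practice the temperatures, scales and numbers of moves are tuned on the current population. The next theorem allows this, and it concerns only the final estimate $\hat Z$. For $N=1$ and a fixed design, it is akin to the thermodynamic speed limit of [28].

**Theorem 4.** *Suppose that at each level the pair $(\beta_j,\mathcal K_j)$ is chosen from a fixed list of $B$ pairs, by any rule based on the earlier populations. Suppose that all moves are $b$-local. Let $T\ge\Delta$, and let $\mathcal A$ be the event that the run ends within $m$ levels and $T$ moves. Then*
$$\mathbb E\Big[1_{\mathcal A}\sqrt{\hat Z/Z(1)}\Big]\le(2BN)^m\exp\Big(-\frac{c\,\Delta^2}{b^2T}\Big).$$

*Proof.* First fix the design. The average of the weights is at least $w^{(i)}/N$ for each $i$. Hence, for $f\ge0$,
$$\mathbb E\big[\hat Z_j^{-1/2}\Gamma_j(f)\,\big|\,\mathcal F_{j-1}\big]\le\sqrt N\,\hat Z_{j-1}^{-1/2}\,\Gamma_{j-1}\big(L^{(\beta_j-\beta_{j-1})/2}\mathcal K_jf\big).$$
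Put $g_m=1$ and $g_{j-1}=L^{(\beta_j-\beta_{j-1})/2}\mathcal K_jg_j$. Then $\mathbb E\sqrt{\hat Z}\le N^{m/2}\pi_0(g_0)$.

For $0\le\lambda\le1/(4b)$ define $\|g\|_j^2=\pi_0(g^2L^{\beta_j-\lambda})$. We have $\|g_{j-1}\|_{j-1}=\|\mathcal K_jg_j\|_j$. By Lemma 2, each move multiplies $\|\cdot\|_j^2$ by at most $1+Cb^2\lambda^2$. Therefore
$$\pi_0(g_0)^2\le Z(\lambda)\|g_0\|_0^2\le Z(\lambda)Z(1-\lambda)\,e^{Cb^2\lambda^2T}\le Z(1)\,e^{-\lambda\Delta+Cb^2\lambda^2T},$$
where the last step uses convexity of $\log Z$. Take $\lambda=\Delta/(2Cb^2T)$, with $C\ge2$.

On the event that the adaptive run selects a given design, its law is dominated by the law of the run with that design fixed. There are at most $(2B)^m$ designs with at most $m$ levels. Summing over those with at most $T$ moves finishes the proof. ∎

**Remark 5.** Suppose $b$ is bounded and the run uses $m=O(\sqrt\Delta)$ levels, as the ESS rule is meant to do. If $\Delta\le T\le c\Delta^{3/2}/\log(2BN)$, then Markov's inequality shows that the log-evidence is underestimated by at least $c\Delta^2/T$, except with probability $e^{-c\Delta^2/T}$. A satisfactory empirical ESS at every level gives no protection against this.

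## 4. Illustrative Examples

### 4.1 One mode against two

Take the posterior (6) with $\Lambda=\sqrt d$, and let $N$ be a sufficiently large power of $d$. Since $\log Z(\beta)=a^2\beta^2/2+O(1)$, we have $\Delta\asymp d$. Up to logarithmic factors, the sequential costs are as follows.

| Task | Sequential cost | Source |
|---|---|---|
| Sampling either mode alone, from its own density | $1$ | [9] |
| Sampling the posterior, by the best algorithm | $d^{1/2}$ | Corollary 2 |
| Following the path by population annealing with RWMH | $d^{3/2}$ | Corollary 3 |

The last two rows use the same width. Parallel evaluations are thus far better spent on accelerating the local dynamics than on further enlarging the population.

### 4.2 Two Gaussians in a box

This test problem is used in [1, 4]. The prior is uniform on $[-2,2]^d$, and $L=L_++L_-$, where $L_\pm$ are Gaussian densities with means $\pm(\frac12,\dots,\frac12)$ and covariance $I/4$.

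For $\beta\in[0,1]$ we have $L_+^\beta\le L^\beta\le L_+^\beta+L_-^\beta$. So $\log Z$ is within $\log2$ of $d$ times a fixed strictly convex function, and $\Delta\asymp d$. By Remark 4, Theorem 3 applies to Gaussian proposals of every scale.

For $N\le e^{cd}$, following the path therefore takes at least $cd^{3/2}/\sqrt{\log N}$ moves. A fixed schedule with $O(\sqrt d)$ levels and one move per level needs $N\ge e^{cd}$, however the proposals are tuned.

### 4.3 A spin system

Let $\pi_0$ be uniform on $\{-1,1\}^d$ and $\ell(\theta)=\kappa\sum_{i\sim k}\theta_i\theta_k$, where $\kappa\ne0$ and the graph has bounded degree and no isolated vertices. The constants here depend on $\kappa$ and the degree bound.

Lazy Metropolis updates of a random spin are $b$-local with bounded $b$. Condition on the spins outside an independent set of size $cd$. The remaining spins are then independent with bounded local fields, and each field is nonzero with probability at least $c$. Hence $\Delta\ge cd$.

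By Theorem 3, for $N\le e^{cd}$, population annealing needs at least $c\sqrt{d/\log N}$ sweeps of $d$ updates each to follow the path. This holds for weak couplings too, where there is no phase transition.

## 5. Concluding Remarks

For posteriors with balanced, well-conditioned modes, annealing guided by the effective sample size uses the optimal number of levels, $\Lambda/\sqrt{\log N}$, up to a constant. No choice of proposals, weights, correction steps or adaptation improves on this. With Metropolis moves, population annealing also obeys $T^2\log N\ge c\Delta^3$ on every model, and Corollary 3 shows that this law is sharp. In both cases, halving the sequential work requires raising the population size to a power.

The results have three limits of scope.

- The upper bound in Corollary 1 counts a Langevin run as one round. With evaluations alone, we match the lower bound up to a factor $\log^2d$, and only for polynomial $N$.
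- Theorem 2 covers AIMS itself, but Theorems 3 and 4 do not cover its additional accept/reject step.
- We have not tried to optimize the constants, or the polynomial population size in Theorem 1.

## References

1. J. L. Beck and K. M. Zuev, Asymptotically Independent Markov Sampling: a new MCMC scheme for Bayesian inference, arXiv:1110.1880.
2. K. Hukushima and Y. Iba, Population annealing and its application to a spin glass, *AIP Conf. Proc.* 690 (2003).
3. P. Del Moral, A. Doucet and A. Jasra, Sequential Monte Carlo samplers, *J. R. Stat. Soc. B* 68 (2006).
4. J. Ching and Y.-C. Chen, Transitional Markov chain Monte Carlo method for Bayesian model updating, model class selection, and model averaging, *J. Eng. Mech.* 133 (2007).
5. W. Wang, J. Machta and H. G. Katzgraber, Population annealing: theory and application in spin glasses, arXiv:1508.05647.
6. S. Chatterjee and P. Diaconis, The sample size required in importance sampling, *Ann. Appl. Probab.* 28 (2018).
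7. F. Pozza and G. Zanella, On the fundamental limitations of multi-proposal Markov chain Monte Carlo algorithms, *Biometrika* 112 (2025).
8. D. Štefankovič, S. Vempala and E. Vigoda, Adaptive simulated annealing: a near-optimal connection between sampling and counting, *J. ACM* 56 (2009).
9. N. Anari, S. Chewi and T.-D. Vuong, Fast parallel sampling under isoperimetry, *COLT* (2024).
10. N. Schweizer, Non-asymptotic error bounds for sequential MCMC methods in multimodal settings, arXiv:1205.6733.
11. J. Mathews and S. C. Schmidler, Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions, arXiv:2208.06672.
12. H. Lee and M. Santana-Gijzen, Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition, arXiv:2405.19553.
13. R. Han, G. Iyer and D. Slepčev, Time-complexity of sampling from a multimodal distribution using sequential Monte Carlo, arXiv:2508.02763.
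14. D. B. Woodard, S. C. Schmidler and M. Huber, Sufficient conditions for torpid mixing of parallel and simulated tempering, *Electron. J. Probab.* 14 (2009).
15. R. Ge, H. Lee and A. Risteski, Simulated tempering Langevin Monte Carlo II, arXiv:1812.00793.
16. H. Zhou, B. Wang and M. Sugiyama, The adaptive complexity of parallelized log-concave sampling, arXiv:2408.13045.
17. Z. Xun and E. Price, Query lower bounds for diffusion sampling, arXiv:2604.10857.
18. A. Beskos, D. Crisan and A. Jasra, On the stability of sequential Monte Carlo methods in high dimensions, *Ann. Appl. Probab.* 24 (2014).
19. D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer (2014).
20. G. F. Lawler and A. D. Sokal, Bounds on the $L^2$ spectrum for Markov chains and Markov processes, *Trans. Amer. Math. Soc.* 309 (1988).
21. S. Goel, R. Montenegro and P. Tetali, Mixing time bounds via the spectral profile, *Electron. J. Probab.* 11 (2006).
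22. C. Andrieu, A. Lee, S. Power and A. Q. Wang, Explicit convergence bounds for Metropolis Markov chains, *Ann. Appl. Probab.* 34 (2024).
23. A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* 10 (1994).
24. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020).
25. R. Shen and Y. T. Lee, The randomized midpoint method for log-concave sampling, *NeurIPS* (2019).
26. E. B. Davies, Explicit constants for Gaussian upper bounds on heat kernels, *Amer. J. Math.* 109 (1987).
27. W. Hebisch and L. Saloff-Coste, Gaussian estimates for Markov chains and random walks on groups, *Ann. Probab.* 21 (1993).
28. N. Shiraishi, K. Funo and K. Saito, Speed limit for classical stochastic processes, *Phys. Rev. Lett.* 121 (2018).
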